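# Exponentially Convergent Reduced-Order Models via Non-Optimal Transport Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport-signature model reconstructs a probability distribution by pushing a reference forward under the gradient of a low-rank potential. It is trained on optimal potentials, but its reconstruction step accepts any potential. We ask how much accuracy is lost by insisting on optimality. For distributions carried by a $C^k$ or analytic flow with $p$ parameters, in any space dimension, we construct exact non-optimal signatures that are piecewise as regular in the parameters as the flow. They give rank-$r$ Wasserstein errors $O(r^{-k/p})$ and $O(\exp(-cr^{1/p}))$, respectively. The initial distribution only needs to have compact support and to be bounded below on some ball. For a rotating pair of half-discs, the best model with optimal output maps has error of order $r^{-1}$, while the best unrestricted model converges exponentially. When the half-discs shrink to points, the best unrestricted error is exactly of order $r^{-3/2}$.

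## 1 Introduction

Linear reduced-order models (ROMs) converge slowly when sharp features move with the parameter. A translated jump already has Kolmogorov widths of order $r^{-1/2}$ [18]. For density-valued solutions, one remedy is to approximate the transport from a fixed reference $\bar\rho$ to the solution $\rho(\mu)$.

Yu, Hu, Li, Tong, Yang and Shen [21] do this with one scalar function per snapshot. They turn the Kantorovich potential into a *transport signature*, approximate the signatures at rank $r$, recover a potential $\widehat\phi(\mu)$, and return
$$\widehat\rho(\mu)=(I-\nabla\widehat\phi(\mu))_\#\bar\rho .$$
Their error bound is expressed through the singular values of the signature kernel, whose decay they examine numerically.

Decay rates in transport coordinates have been proved for one-dimensional conservative equations [1, 7]. In higher dimensions, rates follow from smooth dependence of the optimal potential on the parameter. Such dependence is known for regular positive densities on uniformly convex domains; see [13] and [5, Theorem 1.5]. It fails in general [9], and the sharp Hölder exponent of the optimal map as a function of its target in $W_2$ is $1/3$ [19, 20]. Non-optimal transports have been studied for approximation [22], estimation [2] and continuous selection [11], but without requiring the maps to be gradients.

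The model of [21] lies between these two settings. Its output is always a gradient map, but nothing forces that map to be optimal. A distribution therefore has many exact signatures, and the following question arises.

> *How accurate can a rank-$r$ signature model be if it may use non-optimal signatures?*

Our main result, Theorem 1, shows that signatures can be chosen, locally in the parameter, with the full regularity of the underlying flow. The densities may be discontinuous and their supports disconnected. The result is an analogue for gradient maps of Moser's theorem [16], and for analytic flows it gives the rate $\exp(-cr^{1/p})$. To our knowledge, neither the regular selection nor this rate was known in this generality.

Theorem 2 marks the limits of this flexibility on a rigid rotation in the plane.

| Rotating object | Allowed output maps | Best rank-$r$ error |
|---|---|---|
| two half-discs | optimal maps | $\asymp r^{-1}$ |
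| two half-discs | all gradient maps | $\le Ce^{-cr}$ |
| two point masses | all gradient maps | $\asymp r^{-3/2}$ |

The construction uses the pyramids of scalar differential inclusions [6, 8], iterated as in convex integration [17]. The new step is to prescribe the law of the gradient exactly, for a continuum of parameters at once. A small diffuse part of the distribution is set aside and absorbs all the compatibility conditions that a gradient must satisfy.

Section 2 collects background, and Section 3 defines the models. Section 4 proves the main result. Section 5 treats the rotation, and Section 6 discusses limitations.

## 2 Background

### 2.1 Transport signatures

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $\bar\rho$ be the uniform probability measure on it. Norms on $\Omega$ are taken with respect to $\bar\rho$. If $\mathcal L$ is the Neumann Laplacian, then $(I-\mathcal L)^{1/2}$ is an isometry from $H^1(\Omega)$ onto $L^2(\Omega)$. For $\psi\in L^2(\Omega)$ put
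$$\phi=(I-\mathcal L)^{-1/2}\psi,\qquad u=\tfrac12|x|^2-\phi,\qquad \mathcal D(\psi)=(\nabla u)_\#\bar\rho .$$
The map $\mathcal D$ is the reconstruction of [21]. Coupling through $\bar\rho$ gives
$$W_2(\mathcal D(\psi),\mathcal D(\psi'))\le\|\psi-\psi'\|_{L^2}.\tag{1}$$

We call $\psi$ a *signature* of $\rho$ if $\mathcal D(\psi)=\rho$. We call it *optimal* if $u$ is convex. By Brenier's theorem [3], this means that $\nabla u$ is the optimal map for the quadratic cost.

### 2.2 Pyramids

A random vector $\xi\in\mathbb R^d$ is *admissible* if it has mean zero, takes finitely many values, and these values span $\mathbb R^d$. The next lemma is the classical pyramid construction with prescribed volume fractions. Its proof follows the variational argument for Minkowski's existence theorem.

**Lemma 1.** *Let $\xi$ be admissible and let $O$ be a nonempty bounded open set. There is a Lipschitz function $h$, vanishing outside $O$, whose gradient has the law of $\xi$ under the uniform measure on $O$. It is affine on each of countably many open sets that fill $O$ up to a null set.*

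*Proof.* Let $\xi$ take the distinct values $\xi_j$ with probabilities $\theta_j>0$. The origin is interior to their convex hull, so
$$h_c(x)=\Big(\min_j\,(c_j+\xi_j\cdot x)\Big)_+$$
has compact support. We maximize $J(c)=\int_{\mathbb R^d} h_c$ subject to $\sum_j\theta_jc_j=1$.

Translating $x$ preserves both $J$ and the constraint. We may therefore restrict to $c_j\ge0$, and a positive maximum is attained. At a maximizer, $\partial_jJ$ is the volume of $\{h_c>0,\ \nabla h_c=\xi_j\}$. By the Lagrange multiplier rule these volumes are proportional to the $\theta_j$.

This proves the lemma for the polytope $\{h_c>0\}$. By Vitali's theorem, disjoint translated and dilated copies of this polytope fill $O$ up to a null set. Use the correspondingly rescaled function on each copy. ∎

## 3 ROM based on non-optimal transport

### 3.1 The best rank-$r$ error

Let $\mathcal M\subset\mathbb R^p$ be compact. A *rank-$r$ model* consists of functions $\psi_1,\dots,\psi_r\in L^2(\Omega)$ and measurable coefficients $a_s:\mathcal M\to\mathbb R$. Its error at $\mu$ is
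$$\varepsilon(\mu)=W_2\Big(\rho(\mu),\ \mathcal D\Big(\sum_{s=1}^r a_s(\mu)\psi_s\Big)\Big).$$
Let $w_r$ be the infimum of $\sup_\mu\varepsilon(\mu)$ over all such models. Let $w_r^{\rm opt}$ be the infimum over the models for which $\sum_s a_s(\mu)\psi_s$ is optimal for every $\mu$.

### 3.2 Paths and pyramid martingales

We construct potentials for all parameters in a small cube $\mathcal U=\mu_0+[-\varrho,\varrho]^p$ at once. In the $C^k$ case, let $\mathcal B=C^k(\mathcal U)$ with
$$\|f\|=\sum_{|\alpha|\le k}\frac{\varrho^{|\alpha|}}{\alpha!}\sup_{\mathcal U}|\partial^\alpha f|.$$
In the analytic case, let $\mathcal B$ consist of the real power series $f=\sum_\alpha f_\alpha(\mu-\mu_0)^\alpha$ with
$$\|f\|=\sum_\alpha|f_\alpha|(2\varrho)^{|\alpha|}<\infty .$$
Both are Banach algebras with $\|1\|=1$ and $\sup_{\mathcal U}|f|\le\|f\|$. A function analytic near the origin therefore acts on small elements of $\mathcal B$ through its power series, with estimates independent of $\varrho$.

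A *path* is an element $P\in\mathcal B^d$, with norm $\max_i\|P_i\|$. It describes the value of $\nabla u_\mu$ at one point of $\Omega$ as $\mu$ varies. Vectors in $\mathbb R^d$ are identified with constant paths.

A *pyramid martingale* is a sequence of random paths $P_n$ adapted to a filtration of finite $\sigma$-algebras $\mathcal F_n$, with $\mathcal F_0$ trivial. On each atom of $\mathcal F_n$ we require that either $P_{n+1}=P_n$ or
$$P_{n+1}=P_n+a\,\xi,\tag{2}$$
where $a\in\mathcal B$ is fixed on the atom, and $\xi$ is $\mathcal F_{n+1}$-measurable and conditionally admissible. If the sequence is uniformly bounded and converges almost surely to $P_\infty$, we say that $P_0$ *splits into* $P_\infty$.

Throughout, a *sign vector* is uniform on $\{-1,1\}^d$ and independent of all other choices. For small $z\in\mathbb R^d$, we write $K_z$ for the probability measure with density
$$2^{-d}(1+3z\cdot y)\quad\text{on } Q=[-1,1]^d .$$
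It has mean $z$ and is affine in $z$.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix an integer $k\ge1$. The word *regular* means either $C^k$ throughout or real analytic throughout.

**Assumption 1.** We have $\rho(\mu)=X(\mu,\cdot)_\#\rho_0$, where $X:\mathcal N\times\mathbb R^d\to\mathbb R^d$ is regular, $\mathcal N\supset\mathcal M$ is open, and each $X(\mu,\cdot)$ is a diffeomorphism.

This covers continuity equations whose velocity is regular in space, time and parameters and has a global flow. Time is counted among the $p$ parameters. The second assumption supplies a small amount of diffuse mass.

**Assumption 2.** The probability measure $\rho_0$ has compact support and dominates a positive multiple of Lebesgue measure on some ball.

A compactly supported density qualifies as soon as it is continuous and positive at one point.

### 4.2 Main Result

We first record that pyramid martingales are realized exactly by gradients.

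**Lemma 2.** *Suppose $P_0$ splits into $P_\infty$. There is a bounded measurable map $G:\Omega\to\mathcal B^d$ with the law of $P_\infty$ such that $G(\cdot)(\mu)=\nabla u_\mu$ for every $\mu\in\mathcal U$. Here $u_\mu$ is Lipschitz and equals $P_0(\mu)\cdot x$ on $\partial\Omega$.*

*Proof.* We represent the atoms of $\mathcal F_n$ by disjoint open subsets of $\Omega$ of the same probability. We start with $\Omega$ and the potential $P_0(\mu)\cdot x$.

On a set whose atom makes the step (2), add $a(\mu)h(x)$ to the potential, with $h$ from Lemma 1. The sets where $\nabla h$ takes a given value are open up to null sets. Cut them by parallel hyperplanes to represent the atoms of $\mathcal F_{n+1}$. If $P_{n+1}=P_n$, only the cutting is needed.

The successive gradients have the joint law of $(P_n)$, so they converge boundedly almost everywhere. The boundary values never change, so the potentials converge in $H^1$ for each $\mu$. ∎

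**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then $\mathcal M$ is covered by finitely many open cubes, on each of which there is a regular map $\mu\mapsto\mathbf\Psi(\mu)\in L^2(\Omega)$ with*
$$\mathcal D(\mathbf\Psi(\mu))=\rho(\mu).$$
*The corresponding potentials are uniformly Lipschitz in $x$.*

*Define $\mathbf\Psi$ on $\mathcal M$ by using the first cube that contains $\mu$. For every $r\ge1$ there is a subspace $V_r\subset L^2(\Omega)$ of dimension at most $r$ such that*
$$w_r\le\sup_{\mu\in\mathcal M}\operatorname{dist}(\mathbf\Psi(\mu),V_r)\le
\begin{cases}Cr^{-k/p}&\text{in the $C^k$ case},\\ C\exp(-cr^{1/p})&\text{in the analytic case}.\end{cases}\tag{3}$$
*The constants $c,C>0$ do not depend on $r$.*

The proof has three parts. First we write $\rho(\mu)$ as a stationary uniform cube plus mass that moves along regular paths. Next we show that any small path splits into a linear tilt of that cube. Finally we generate the moving mass, leaving behind only small paths. These have mean zero, so their tilts cancel.

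**• Extracting a stationary cube.** Call a family of finite measures, defined for $\mu$ near $\mu_0$, *Lagrangian* if it is a finite sum of families $Y(\mu,\cdot)_\#m$. Here $m$ is a fixed, compactly supported, finite positive measure on a Euclidean space, and $Y$ is regular near $\{\mu_0\}\times\operatorname{supp}m$. This class is preserved by sums and by regular pushforwards.

**Lemma 3.** *Near each $\mu_0\in\mathcal M$, the family $\rho(\mu)$ is the sum of a Lagrangian family and a fixed positive multiple of Lebesgue measure on a fixed cube.*

*Proof.* Replacing $\rho_0$ by $\rho(\mu_0)$, we may assume that $X(\mu_0,\cdot)$ is the identity. Put
$$H_i=(X_1,\dots,X_i,x_{i+1},\dots,x_d).$$
For $\mu$ near $\mu_0$ these maps are $C^1$-close to the identity on a large ball, and they have regular inverses there. Thus $X=S_d\circ\dots\circ S_1$, where $S_i=H_i\circ H_{i-1}^{-1}$ changes only coordinate $i$.

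By Assumption 2 and induction on $i$, it suffices to treat the image of Lebesgue measure on a cube under one such map. After rescaling and relabeling, the cube is $[-2,2]^d$ and the map is $(x_1,x')\mapsto(S(x_1),x')$. The function $S$ also depends on $(\mu,x')$.

Fix $(\mu,x')$. The image of Lebesgue measure on $[-2,2]$ has density $f=(S^{-1})'$ on $I=I_1\cup I_2\cup I_3$, where
$$I_1=[S(-2),-1],\qquad I_2=[-1,1],\qquad I_3=[1,S(2)].$$
Let $g$ be the polynomial of degree at most two whose integrals over these intervals are $\frac12,1,\frac12$. This linear system is invertible, since a polynomial with three vanishing integrals has three zeros. The coefficients of $g$ are regular in $(\mu,x')$. At $\mu_0$ we have $f=1$ and $g=\frac12$. Now write
$$f\mathbf 1_I=(f-g)\mathbf 1_I+g\mathbf 1_{I_1}+(g-\tfrac14)\mathbf 1_{I_2}+g\mathbf 1_{I_3}+\tfrac14\mathbf 1_{I_2}.$$

The first four terms have the constant masses $2,\frac12,\frac12,\frac12$. For $\mu$ near $\mu_0$, the functions $f-g$, $g$ and $g-\frac14$ are positive on $[-3,3]$ and have regular primitives. By the implicit function theorem, the quantile functions of these four terms are regular in $\mu$, $x'$ and the mass variable. Integrating over $x'$ therefore gives Lagrangian families.

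The last term gives a stationary box. Keep the cube $Q$ inside it, and add the rest to the Lagrangian part. ∎

**• Absorbing a small path.** The next lemma converts the motion of a path into a tilt of the density on $Q$.

**Lemma 4.** *There is $\delta=\delta(d)\in(0,1)$ such that every path $Z$ with $\|Z\|\le\delta$ splits into a random path whose value at each $\mu$ has law $K_{Z(\mu)}$. The martingale is bounded by $5$.*

*Proof. Step 1: a product of tilts.* Let $\nu_\tau$ have density $\frac12(1+3\tau y)$ on $[-1,1]$. Its mean is $\tau$. Its median $m$ solves $m+\frac32\tau(m^2-1)=0$ and is analytic near $\tau=0$. The conditional laws on the two sides of the median are the images of $\nu_{\tau_\pm}$ under $y\mapsto\zeta_\pm+\ell_\pm y$, where
$$\zeta_\pm=\frac{m\pm1}2,\qquad \ell_\pm=\frac{1\mp m}2,\qquad \tau_\pm=\frac{\tau\ell_\pm}{1+3\tau\zeta_\pm}=\frac\tau2+O(\tau^2).$$
Choose $\delta_1\in(0,\frac13)$ so that every $\tau\in\mathcal B$ with $\|\tau\|<\delta_1$ satisfies
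$$\|\zeta_\pm(\tau)\|\le1,\qquad\|\ell_\pm(\tau)-\tfrac12\|\le\tfrac14,\qquad\|\tau_\pm(\tau)\|\le\|\tau\|.$$
In particular $\ell_\pm(\tau)$ is invertible in $\mathcal B$. We claim that any $Z$ with $\|Z\|<\delta_1$ splits into a path whose value at $\mu$ has law $\bigotimes_i\nu_{Z_i(\mu)}$.

A state consists of $d$ triples $(\zeta_i,\ell_i,\tau_i)\in\mathcal B^3$, with $\ell_i$ invertible and $\|\tau_i\|<\delta_1$. Attach to it, at each $\mu$, the product of the images of $\nu_{\tau_i}$ under $y\mapsto\zeta_i+\ell_iy$. The position of the martingale is the mean of this law, which has coordinates $\zeta_i+\ell_i\tau_i$. The initial triples are $(0,1,Z_i)$.

To refine coordinate $i$, draw a sign vector $s$ and replace triple $i$ by
$$\big(\zeta_i+\ell_i\zeta_{s_i}(\tau_i),\ \ \ell_i\ell_{s_i}(\tau_i),\ \ \tau_{s_i}(\tau_i)\big),$$
where the subscript $s_i$ stands for $+$ or $-$. The two halves have equal mass, so coordinate $i$ of the position changes by $s_ia$ for some $a\in\mathcal B$. For $j\ne i$, replace $\tau_j$ by $\tau_j+\epsilon s_ja/\ell_j$. Here $\epsilon>0$ is chosen before the draw, so small that these norms stay below $\delta_1$.

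This step has the form (2), with $\xi_i=s_i$ and $\xi_j=\epsilon s_j$. It preserves the expectation of the attached law, because the signs are independent and $\nu_\tau$ is affine in $\tau$.

Refine the coordinates cyclically. After $n$ cycles, $\|\ell_i\|\le(3/4)^n$. Hence the positions converge and are bounded by $5$, and the attached laws concentrate at the limit. This proves the claim.

*Step 2: removing the mixed terms.* For $d=1$ the proof is complete. Otherwise, let $\mathcal A$ be the family of subsets of $\{1,\dots,d\}$ with at least two elements, and write $z_A=\prod_{i\in A}z_i$.

For $A\in\mathcal A$, let $\xi^{A,\pm}$ take the value $s\in\{-1,1\}^d$ with probability $2^{-d}(1\pm\frac12s_A)$. This vector is admissible. For nonempty $B$, the moment $\mathbb E\,\xi^{A,\pm}_B$ equals $\pm\frac12$ if $B=A$ and vanishes otherwise.

Choose $(A,\pm)$ uniformly, then move to $Z'=Z+a_{A,\pm}\xi^{A,\pm}$. We obtain
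$$\mathbb EZ'=Z,\qquad \mathbb EZ'_B=Z_B+\sum_{A\in\mathcal A,\,A\subset B}g_AZ_{B\setminus A},\qquad g_A=\frac{a_{A,+}^{|A|}-a_{A,-}^{|A|}}{4|\mathcal A|}.$$
The equations $\mathbb EZ'_B=0$ for $B\in\mathcal A$ are triangular with unit diagonal. They determine the $g_A$ as polynomials in $Z$ without constant term. We realize these values by taking
$$a_{A,-}=\delta_1/2,\qquad a_{A,+}=\big((\delta_1/2)^{|A|}+4|\mathcal A|g_A\big)^{1/|A|}.$$

If $\delta$ is small, these elements belong to $\mathcal B$ and $\|Z'\|<\delta_1$. Apply Step 1 to $Z'$. The resulting density at $\mu$ is
$$2^{-d}\,\mathbb E\prod_i\big(1+3Z'_i(\mu)y_i\big)=2^{-d}\big(1+3Z(\mu)\cdot y\big).\qquad∎$$

**• Generating the moving mass.** In a step (2), the direction $\xi$ cannot depend on $\mu$. To obtain arbitrary small motions, we split off a little mass in $2d$ fixed directions and vary the $2d$ amplitudes.

**Lemma 5.** *For $R\ge1$ there is $c_*=c_*(d,R)>0$ with the following property. Let $0<\eta<1$, let $Y$ be a random path with finitely many values, and put $y=Y(\mu_0)$ and $v=Y-y$. Suppose that*
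$$\|Y\|\le R,\qquad\|v\|\le c_*,\qquad\|v-\mathbb Ev\|\le c_*\eta .$$
*Then there is a finite pyramid martingale that starts at $(1-\eta)\mathbb EY$ and draws $Y$ in its first step. Conditionally on that draw, it survives and ends at $Y$ with probability $1-\eta$. Otherwise it stops at a path of norm at most $\delta$. After the first step, it stays within $8dR\eta$ of $Y$ as long as it survives.*

*Proof.* Set $\beta=\delta/4$ and define $\lambda\in(0,1)$ by $(1-\lambda)^{2d}=1-\eta$. Then $\eta/(2d)\le\lambda\le\eta$. With $\mathbf e_i$ the coordinate vectors, put
$$b_{2i-1}=\beta\mathbf e_i,\qquad b_{2i}=-(1-\lambda)\beta\mathbf e_i.$$
Starting from $y^0=y$, define for $1\le j\le2d$
$$n_j=y^{j-1}-b_j,\qquad y^j=y^{j-1}-\lambda n_j.$$
Then $\|n_j\|\le2R$ and $y^{2i}=(1-\lambda)^2y^{2i-2}$. Moreover,
$$y^{2d}=(1-\eta)y,\qquad n_{2i}-(1-\lambda)n_{2i-1}=(2-\lambda)\beta\mathbf e_i.\tag{4}$$

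For the first step, draw $Y$ and a sign vector $s$. Use (2) with $a=1$ and $\xi=(1-\eta)(y-\mathbb Ey)+c_*\eta s$. The new position is $y^{2d}+v-V$, where
$$V=v-(1-\eta)\mathbb Ev-c_*\eta s,\qquad\|V\|\le3c_*\eta .$$
Define elements of $\mathcal B$ by
$$a_{2i}=1+\frac{V_i}{\lambda(2-\lambda)\beta},\qquad a_{2i-1}=1-\frac{(1-\lambda)V_i}{\lambda(2-\lambda)\beta}.$$
They satisfy $\|a_j-1\|\le\omega:=6dc_*/\beta$, and (4) gives $\lambda\sum_j(a_j-1)n_j=V$. Put
$$Y^j=Y-\lambda\sum_{l\le j}a_ln_l .$$
Then $Y^0=Y$, the current position is $Y^{2d}$, and $\|Y^j-y^j\|\le c_*+4dR\omega$.

For $j=2d,\dots,1$, step from $Y^j$ with amplitude $a_j$ and
$$\xi=\begin{cases}\lambda n_j&\text{with probability }1-\lambda,\\-(1-\lambda)n_j+\beta s'&\text{with probability }\lambda,\end{cases}$$
where $s'$ is a new sign vector. This $\xi$ is admissible. The first outcome leads to $Y^{j-1}$, and we continue. The second leads to
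$$b_j+\beta s'+(Y^{j-1}-y^{j-1})+(a_j-1)(\beta s'-n_j),$$
and we stop. This path has norm at most $\delta/2+c_*+(4d+3)R\omega$.

Choose $c_*$ so small that this bound is at most $\delta$; then also $\omega\le1$. The survival probability is $(1-\lambda)^{2d}=1-\eta$, and $\|Y^j-Y\|\le8dR\lambda$. ∎

Iterating with summable losses removes the finiteness assumption.

**Lemma 6.** *Let $0<\eta<1$, and let the random path $Y$ take values in a compact subset of $\mathcal B^d$. Suppose $\|Y\|\le R$ and $\|Y-Y(\mu_0)\|\le c_*\eta/4$. Then $(1-\eta)\mathbb EY$ splits into a random path whose value at each $\mu$ has law*
$$(1-\eta)\operatorname{law}(Y(\mu))+\eta K_0 .$$

*Proof.* Choose $\eta_n\in(0,1)$ with $\eta_1=\eta/2$ and $\prod_{n\ge1}(1-\eta_n)=1-\eta$. Put $\gamma_n=\prod_{j>n}(1-\eta_j)$.

Take successively finer finite Borel partitions of the range of $Y$. The partition at level $0$ is trivial, and the cells at level $n\ge1$ have diameter at most $c_*\eta_{n+1}/2$. Let $Y_n$ be the corresponding conditional expectations. Then $Y_n\to Y$ uniformly, and $\|Y_n-Y_{n-1}\|\le c_*\eta_n/2$ for $n\ge2$.

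At stage $n$, condition on the cell at level $n-1$ and apply Lemma 5 to $\gamma_nY_n$ with parameter $\eta_n$. The draw records the cell at level $n$. The first two hypotheses of that lemma pass to conditional expectations. The third follows from the assumption on $Y$ when $n=1$, and from the increment bound when $n\ge2$. Stage $n$ starts at
$$(1-\eta_n)\gamma_nY_{n-1}=\gamma_{n-1}Y_{n-1},$$
which is where the survivors of stage $n-1$ ended.

The concatenated martingale is bounded. It survives forever with probability $1-\eta$, independently of the cells drawn. On that event it converges to a copy of $Y$, because $\eta_n\to0$ and $\gamma_n\to1$.

Otherwise it stops at a path $Z$ with $\|Z\|\le\delta$. The starting point is $(1-\eta)\mathbb EY$, so the martingale property gives $\mathbb E[Z\mid\text{stop}]=0$. Continue from each such $Z$ by Lemma 4. Since $K_z$ is affine in $z$, these branches contribute
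$$\eta\,\mathbb E[K_{Z(\mu)}\mid\text{stop}]=\eta K_0.\qquad∎$$

**• Assembling the signatures.**

*Proof of Theorem 1.* Fix $\mu_0\in\mathcal M$ and apply Lemma 3. Translations and dilations of the target take gradients to gradients, so we may assume that the stationary cube is $Q$. Then
$$\rho(\mu)=(1-\eta)\operatorname{law}(Y(\mu))+\eta K_0$$
for some $\eta\in(0,1)$. The random path $Y$ ranges over finitely many regular families with compact sets of labels.

For small $\varrho$ these paths form a compact subset of $\mathcal B^d$, and $\|Y-Y(\mu_0)\|\le C\varrho$. This follows from continuity of the derivatives in the $C^k$ case, and from Cauchy's estimates in the analytic case. Take $R=1+\sup\|Y(\mu_0)\|$. Since $c_*$ does not depend on $\varrho$, Lemma 6 applies once $\varrho$ is small enough.

Lemma 2 now gives potentials with $(\nabla u_\mu)_\#\bar\rho=\rho(\mu)$ on $\mathcal U$. The paths $\mu\mapsto\nabla u_\mu(x)$ are bounded in $\mathcal B^d$ uniformly in $x$.

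In the $C^k$ case, dominated convergence shows that $\mu\mapsto\nabla u_\mu\in L^2$ is $C^k$ with bounded derivatives. In the analytic case this map is given by a power series, whose tail beyond degree $n$ is at most $C2^{-n}$ on $\mathcal U$. Normalize $\phi_\mu=\frac12|x|^2-u_\mu$ to have mean zero. By Poincaré's inequality, $\mathbf\Psi(\mu)=(I-\mathcal L)^{1/2}\phi_\mu$ has the same properties.

The interiors of finitely many such cubes cover $\mathcal M$. In the analytic case, truncation at degree $n$ uses $O(n^p)$ elements of $L^2(\Omega)$ and has error $O(2^{-n})$. In the $C^k$ case, divide each cube into $n^p$ subcubes and use Taylor polynomials of degree $k-1$. This uses $O(n^p)$ elements and has error $O(n^{-k})$. Together with (1), these estimates give (3). ∎

**Remark 1 (Other references).** The bounds on $w_r$ hold for every compactly supported reference density. Carry out the construction on $(0,1)^d$. The approximating potentials $\widehat u_\mu$ are linear combinations of parameter derivatives of $u_\mu$, so they have affine boundary values and bounded gradients. After periodic extension, $\nabla\widehat u_\mu(Nx)$ is therefore a gradient on $\mathbb R^d$. Its law under the new reference tends to $(\nabla\widehat u_\mu)_\#\bar\rho$ in total variation as $N\to\infty$, uniformly in $\mu$. Indeed, the difference is bounded by the $L^1$ distance between the reference density and its averages on the grid of mesh $1/N$. The rank increases by at most two.

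## 5 Sharp rates for a rigid rotation

Let $\Omega$ be the unit disc, $e_t=(\cos t,\sin t)$ and $e_t^\perp=e_{t+\pi/2}$. For $0\le\kappa\le1$ and $t\in[0,\pi]$, put
$$f_t(x)=\operatorname{sgn}(x\cdot e_t)\,e_t,\qquad T_t(x)=\kappa x+f_t(x),\qquad\rho^\kappa(t)=(T_t)_\#\bar\rho .$$
For $\kappa>0$ this is the split disc of Caffarelli [4], set in rigid rotation. For $\kappa=0$ it is $\frac12(\delta_{e_t}+\delta_{-e_t})$.

The maps $\cos t\,T_0+\sin t\,T_0^\perp$ reproduce the family at rank two. Any error in a signature model is thus caused by the gradient or optimality constraint.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\kappa$, such that the following hold for all $r\ge1$.*

1. *If $0<\kappa\le1$, then $w_r\le Ce^{-cr}$ and $cr^{-1}\le w_r^{\rm opt}\le Cr^{-1}$.*
2. *If $\kappa=0$, then $cr^{-3/2}\le w_r\le Cr^{-3/2}$.*

*Both lower bounds also hold for the root-mean-square error over uniformly distributed $t$.*

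For a given model, let $\mathcal V$ be the span of the identity field and the gradients of its $r$ basis potentials. It contains every output map, and $\dim\mathcal V\le r+1$.

### 5.1 Half-discs

The exponential bound follows from Theorem 1. Returning the nearest of $r$ equally spaced optimal snapshots gives $w_r^{\rm opt}\le C/r$.

For the lower bound we use a duality-gap argument of the kind found in [9, 15]. Fix $t$. Suppose that $u$ is convex and that $(\nabla u)_\#\bar\rho$ is at distance $\varepsilon\le1$ from $\rho^\kappa(t)$. Put
$$u_*(x)=\tfrac\kappa2|x|^2+|x\cdot e_t|,\qquad\Gamma(x,y)=\sup_{h\in\mathbb R^2}\big[y\cdot h-u_*(x+h)+u_*(x)\big].$$
We have $u_*(x+h)-u_*(x)\ge T_t(x)\cdot h+\frac\kappa2|h|^2$, with equality for $|h|\le|x\cdot e_t|$. Hence
$$\tfrac12|y-T_t(x)|\min\{|x\cdot e_t|,\,|y-T_t(x)|\}\le\Gamma(x,y)\le\frac{|y-T_t(x)|^2}{2\kappa}.$$

The function $\Gamma$ differs from $-x\cdot y$ by a function of $x$ plus a function of $y$. The optimal map $\nabla u$ therefore minimizes $\int\Gamma$ among couplings of its marginals. By gluing, one such coupling has $\int|y-T_t(x)|^2=\varepsilon^2$. With $\Delta=|\nabla u-T_t|$, we obtain
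$$\int\Delta\min\{|x\cdot e_t|,\Delta\}\,d\bar\rho\le\varepsilon^2/\kappa .$$

Let $\Delta'=\min\{\Delta,4\}$. The strip $|x\cdot e_t|\le\varepsilon$ has measure $O(\varepsilon)$, and outside it the integrand is at least $\varepsilon\Delta'^2/4$. Thus $\|\Delta'\|_{L^2}^2\le C\varepsilon/\kappa$. Since $|T_t|\le2$, we also have $\Delta-\Delta'\le(|\nabla u|-2)_+$, and this function has $L^2$ norm at most $\varepsilon$.

For every model with optimal outputs it follows that
$$\operatorname{dist}(f_t,\mathcal V)^2\le C\varepsilon(t)/\kappa .\tag{5}$$
This also holds when $\varepsilon(t)>1$, because $\|f_t\|_{L^2}=1$.

The Gram kernel is $\langle f_t,f_s\rangle=(1-2|t-s|/\pi)\cos(t-s)$. It is a convolution kernel on $\mathbb R/\pi\mathbb Z$. With respect to $dt/\pi$, its eigenvalues are
$$\frac2{\pi^2}\Big(\frac1{(2n-1)^2}+\frac1{(2n+1)^2}\Big),\qquad n\in\mathbb Z .$$
The average of the left side of (5) is at least the sum of all but the $r+1$ largest eigenvalues. This sum is at least $c/r$, which proves part 1. ∎

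### 5.2 Point masses: upper bound

The optimal map for $\rho^0(t)$ is the gradient of $|x\cdot e_t|$. We round $t$ to a coarse grid and encode its remaining binary digits by thin folds in the potential. A thinner fold may lie farther from the true direction, so it can serve more values of $t$.

Let $N$ be large, and put
$$\alpha=\pi/N,\qquad J=\lceil\tfrac12\log_2N\rceil,\qquad\beta_j=2^{-j}\alpha,\qquad D_j=(4/3)^j\alpha .$$
Given $t$, choose $s_0\in\alpha\mathbb Z$ and $b_j\in\{0,1\}$ with
$$0\le t-s_0-\sum_{j=1}^Jb_j\beta_j<\beta_J .$$
For $1\le j\le J$, let $s_j$ be the least multiple of $D_j$ that is at least $s_{j-1}+\beta_{j-1}$. Then $s_j-s_{j-1}\le2D_j$ and $s_j-s_0\le8D_j$. Also $D_J\to0$ as $N\to\infty$. Define
$$u(x)=|x\cdot e_{s_0}|+\sum_{j=1}^Jb_j\big(|x\cdot e_{s_j+\beta_j}|-|x\cdot e_{s_j}|\big).$$
As $t$ varies, $s_j$ takes $O(1/D_j)$ values. The model therefore has rank $O(\sum_j1/D_j)=O(N)$.

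Let $v_j=b_j(e_{s_j+\beta_j}-e_{s_j})$ and $\bar e=e_{s_0}+\sum_jv_j$. We have $v_j=b_j\beta_je_{s_0}^\perp+O(\beta_jD_j)$ and $\sum_j\beta_jD_j=O(\alpha^2)$. Taylor's formula gives $|\bar e-e_t|\le C\alpha^{3/2}$.

For almost every $x$, the function $\tau\mapsto x\cdot e_\tau$ has one zero in $[s_0,s_0+\pi)$. This zero is uniformly distributed, and there are three cases.

- If it lies beyond $s_J+\beta_J$, then $\nabla u=\pm\bar e$.
- If it lies in a fold $(s_j,s_j+\beta_j)$ with $j\ge1$, then $\nabla u=\pm(1-2b_j)\bar e+O(D_j)$.
- Otherwise it lies in the gap preceding some fold $j$. This gap has length at most $2D_j$, and there $\nabla u=\pm(\bar e-2\sum_{i\ge j}v_i)=\pm\bar e+O(\beta_j)$.

Since $\beta_jD_j^2=(8/9)^j\alpha^3$ and $D_j\beta_j^2=3^{-j}\alpha^3$, we get
$$\int\operatorname{dist}(\nabla u,\{\pm e_t\})^2\,d\bar\rho\le C\alpha^3+C\sum_j(\beta_jD_j^2+D_j\beta_j^2)\le C\alpha^3.$$
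The field $\nabla u$ is odd, so an odd choice of nearest point assigns mass $\frac12$ to each atom. Thus $\varepsilon(t)\le CN^{-3/2}$. ∎

### 5.3 Point masses: lower bound

We show that an accurate output has energy at high polynomial degree, and that a fixed share of this energy is located near the direction $e_t$.

Let $U_n$ be the Chebyshev polynomial of the second kind. We use the following result of Logan and Shepp [12]. For each $\varphi$, the functions $U_n(x\cdot e_{\varphi+j\pi/(n+1)})$, $0\le j\le n$, form an orthonormal basis of the polynomials of degree at most $n$ that are orthogonal in $L^2(\bar\rho)$ to all lower degrees.

For a scalar or vector function $f$, define
$$\widehat f_n(\varphi)=\int f(x)U_n(x\cdot e_\varphi)\,d\bar\rho,\qquad\Lambda f=\Big(\sqrt{\tfrac{n+1}\pi}\,\widehat f_n\Big)_{n\ge N}\in L^2([0,\pi);\ell^2).$$
Averaging Parseval's identity over $\varphi$ shows that $\|\Lambda f\|$ is the $L^2$ distance from $f$ to the polynomials of degree less than $N$.

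**Lemma 7.** *Let $g\in L^2(\Omega)$. If $\||g|-1\|_{L^2}$ and $|\int g\,d\bar\rho|$ are at most $\frac1{20}N^{-1/2}$, then $\|\Lambda g\|\ge\frac1{20}N^{-1/2}$.*

*Proof.* First let $q$ be a real trigonometric polynomial of degree less than $N$. Put $\varkappa=2\sqrt N\,\||q|-1\|_2$, using normalized measure on the circle. Cauchy–Schwarz applied to the Fourier coefficients of $q^2-1$ gives
$$\|q^2-1\|_\infty\le2\sqrt N\,\|q^2-1\|_2\le\varkappa(\|q\|_\infty+1).$$
Hence $\|q\|_\infty\le1+\varkappa$ and $\|q^2-1\|_\infty\le\varkappa(2+\varkappa)$. If $q$ has a zero, then $\varkappa>\frac13$, that is,
$$\||q|-1\|_2^2>\frac1{36N}.\tag{6}$$

Now suppose the lemma fails, and let $q$ be the projection of $g$ onto the polynomials of degree less than $N$. Then $\||q|-1\|_{L^2}^2\le1/(100N)$ and $|\int\operatorname{sgn}q\,d\bar\rho|\le3/20$. Each sign therefore has probability at least $1/4$.

Lift $q$ to $S^3$, whose uniform measure projects onto $\bar\rho$. Two independent uniform points of $S^3$ give opposite signs with probability at least $3/8$. In that case (6) holds on the great circle through them. Averaging over this random circle gives $\||q|-1\|_{L^2}^2\ge1/(96N)$, a contradiction. ∎

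**Lemma 8.** *Let $N\ge2$, $\alpha=\pi/N$, and $I_t=[t-\alpha,t+\alpha]$ modulo $\pi$. If $u\in H^1(\Omega)$ and $\nabla u=g\,e_t+h\,e_t^\perp$, then, with an absolute constant $C$,*
$$\|\Lambda\nabla u\|^2\le C\|\mathbf 1_{I_t}\Lambda\nabla u\|^2+CN^2\|h\|_{L^2}^2 .$$

*Proof.* Fix $n\ge N$ and put
$$B(\varphi)=\widehat{(\nabla u)}_n(\varphi)\cdot e_\varphi^\perp=\widehat g_n(\varphi)\sin(t-\varphi)+\widehat h_n(\varphi)\cos(t-\varphi).\tag{7}$$
The field $U_n(x\cdot e_\varphi)e_\varphi^\perp$ is divergence free, and $U_n(\cos\theta)\sin\theta=\sin((n+1)\theta)$. The divergence theorem gives
$$B(\varphi)=\frac1\pi\int_0^{2\pi}u(e_\theta)\sin\big((n+1)(\theta-\varphi)\big)\,d\theta .$$
Thus $B^2$ has period $\pi/(n+1)\le\alpha$. Its integral over any interval of length $\alpha$ is therefore at most
$$\int_{I_t}B^2\le2\alpha^2\int_{I_t}\widehat g_n^{\,2}+2\int_0^\pi\widehat h_n^{\,2}.$$

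Cover $[t-\frac\pi2,t+\frac\pi2]\setminus I_t$ by intervals of length at most $\alpha$ at distance $j\alpha$ from $t$, with at most two intervals for each $j\ge1$. On these, $|\sin(t-\varphi)|\ge2j\alpha/\pi$. Solving (7) for $\widehat g_n$ and summing $j^{-2}$ yields
$$\int_0^\pi\widehat g_n^{\,2}\le C\int_{I_t}\widehat g_n^{\,2}+C\alpha^{-2}\int_0^\pi\widehat h_n^{\,2}.$$
Multiply by $(n+1)/\pi$, sum over $n\ge N$, and use $\|\Lambda h\|\le\|h\|_{L^2}$. ∎

*End of the proof of Theorem 2.* Suppose a rank-$r$ model has root-mean-square error at most $\frac12c_1N^{-3/2}$, where $c_1>0$ is a small absolute constant. Then $\varepsilon(t)\le c_1N^{-3/2}$ for at least three quarters of the angles. A maximal $2\alpha$-separated subset of these angles, modulo $\pi$, has at least $3N/16$ elements $t_j$. The arcs $I_{t_j}$ have disjoint interiors.

Write the output at $t_j$ as $\nabla u_j=g\,e_{t_j}+h\,e_{t_j}^\perp$. Comparing with the support and the mean of $\rho^0(t_j)$ gives
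$$\||g|-1\|_{L^2}^2+\|h\|_{L^2}^2\le\varepsilon(t_j)^2,\qquad\Big|\int g\,d\bar\rho\Big|\le\varepsilon(t_j).$$
By Lemma 7, $\|\Lambda\nabla u_j\|^2\ge1/(400N)$. The last term in Lemma 8 is at most $Cc_1^2/N$, so it can be absorbed when $c_1$ is small. The unit vectors
$$z_j=\Lambda\nabla u_j/\|\Lambda\nabla u_j\|\in\Lambda\mathcal V$$
then satisfy $\|\mathbf 1_{I_{t_j}}z_j\|^2\ge c$.

Let $\Pi$ be the orthogonal projection onto $\Lambda\mathcal V$. Then
$$r+1\ge\operatorname{tr}\Pi\ge\sum_j\operatorname{tr}(\Pi\,\mathbf 1_{I_{t_j}}\Pi)\ge\sum_j\|\mathbf 1_{I_{t_j}}z_j\|^2\ge\frac{3cN}{16}.$$
This is impossible when $N$ is a sufficiently large fixed multiple of $r$. The error is therefore at least a constant times $r^{-3/2}$. ∎

### 5.4 Necessity of the restrictions in Theorem 1

We use the fact that a $C^1$ curve in $L^2$ has a version whose paths are continuous for almost every $x$.

**Remark 2 (Absolute continuity is not enough).** Let $\rho_0$ be uniform on a compact, totally disconnected planar set $F$ of positive area, and let $\rho(t)$ be its image under the rotation $R_t$. Suppose that exact signatures are $C^1$ near $t=0$. For almost every $x$, the continuous path $R_{-t}\nabla u_t(x)$ lies in $F$ and is therefore constant. Thus $R_t\nabla u_0$ is curl free for small $t$, so $u_0$ is harmonic. Its gradient maps the connected set $\Omega$ continuously into $F$ and must be constant, a contradiction.

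**Remark 3 (Several cubes are needed).** Suppose that $0<\kappa<1$ and that $\rho^\kappa(t)$ has $C^1$ signatures on all of $[0,\pi/2]$. By continuity of paths, $|\nabla u_t-s\,e_t|\le\kappa$ for a sign function $s(x)$ that has mean zero and does not depend on $t$. Taking curls at $t=0$ and $t=\pi/2$ gives $\|\nabla s\|_{H^{-1}}\le C\kappa$. Nečas' inequality states that $\|s\|_{L^2}\le C\|\nabla s\|_{H^{-1}}$ for mean-zero $s$. This is a contradiction for small $\kappa$.

## 6 Conclusion and Discussion

The reconstruction map of [21] is more expressive than the optimal signatures on which it is trained. With a little diffuse mass, one scalar potential achieves the rates of polynomial approximation of the flow itself. Requiring optimal outputs can reduce exponential convergence to the rate of a table of snapshots. Without diffuse mass, the gradient constraint alone can impose an algebraic barrier, whose exponent is $3/2$ for two rotating points.

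**Limitations and future directions.** Theorem 1 is an existence result. Its construction uses the flow, and its potentials have structure at arbitrarily small spatial scales. We do not give an algorithm that finds them from snapshots, nor a grid error estimate.

The constants necessarily deteriorate as the distribution concentrates. Since $W_2(\rho^\kappa(t),\rho^0(t))\le\kappa$, Theorem 2 gives $w_r\ge cr^{-3/2}-\kappa$ for the half-discs, with an absolute constant $c$. Exponential decay therefore cannot begin before a rank of order $\kappa^{-2/3}$.

Finally, the $r^{-1}$ lower bound concerns models with optimal outputs. Signed combinations of optimal snapshots, as used in [21], need not be optimal, and we have not determined their best rate.
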